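# A Short Convergence Proof for the Alternating Direction Method with Gaussian Back Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the alternating direction method with Gaussian back substitution (ADM-G) of He, Tao, and Yuan for linearly constrained convex minimization with $m$ separable blocks. They proved that the whole sequence of iterates converges to a saddle point of the Lagrange function, provided that one exists, the coefficient matrices have full column rank, and the correction step size lies in $(0,1)$. We give a short, self-contained proof of this theorem. In suitable coordinates, ADM-G averages the identity with a single map. This map is nonexpansive by a telescoping sum with one term for each block, followed by the Pythagorean theorem. No block matrix is analyzed, and no limit is taken in a variational inequality. The argument also covers the dynamic step size of the original paper. A three-variable example shows that the iterates need not converge when the step size is one.

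**Key words.** alternating direction method, Gaussian back substitution, nonexpansive map, Krasnosel'skiĭ–Mann iteration, convex programming

**AMS subject classifications.** 90C25, 65K05, 47H09

## 1. Introduction

The alternating direction method of multipliers (ADM) [6, 7] is a standard way to minimize the sum of two convex functions whose variables are coupled by a linear equation. Many models have more than two such functions and take the form

$$
\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^m A_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}. \tag{1.1}
$$

Here $\theta_i:\Re^{n_i}\to\Re$ is convex, $\mathcal X_i\subseteq\Re^{n_i}$ is nonempty, closed, and convex, $A_i\in\Re^{l\times n_i}$, and $b\in\Re^l$. Throughout, $m\ge2$, every $A_i$ has full column rank, and the Lagrange function of (1.1) has a saddle point.

For $m\ge3$, the direct extension of ADM can diverge [3]. He, Tao, and Yuan [8] proposed to correct its output by a Gaussian back substitution. Their main result [8, Theorem 4.7] states that the resulting method, ADM-G, converges to a saddle point for every penalty parameter $\beta>0$ and every step size $\alpha\in(0,1)$.

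The proof in [8] assembles the optimality conditions of the subproblems into a variational inequality and extracts a descent direction by computations with three block matrices. This approach was developed in [9, 11] and condensed into a general prediction-correction framework; see [12, sections 2 and 4] and [10, section 3]. That framework is the simplest earlier route known to us. Its abstract contraction theorem is short, but applying it to ADM-G takes three further steps:

- deriving a variational inequality with a nonsymmetric block prediction matrix;
- identifying correction and norm matrices and verifying a compatibility condition and a definiteness condition;
- passing to the limit in the variational inequality.

A related abstract scheme for monotone inclusions, also analyzed through an asymmetric linear operator, is given in [14].

In this paper, we remove all three steps. We use as coordinates the projections of the tail sums $\sum_{j\ge i}A_jx_j$ onto the ranges of the $A_i$. The back substitution then disappears, and ADM-G reads

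$$
z^{k+1}=(1-\alpha)z^k+\alpha Tz^k .
$$

Each subproblem gives one inequality between four squared norms, and the sum of these inequalities says that $T$ is nonexpansive. Convergence follows by the argument of Krasnosel'skiĭ [13] and Mann [17], which we include in full. No result of [8]–[12] is used.

Several ingredients come from earlier work. Treating two-block ADM as an averaged nonexpansive iteration goes back to [4, 5, 15], and our inequality for one block is a form of the nonexpansiveness of reflected resolvents used there; see also [1]. Other multiblock variants of ADM have been constructed from averaged operators in [2, 16]. The Euclidean norm in our coordinates is the $G$-norm of [8], and the use of the images $A_ix_i$ as variables appears in [10, 12]. Comparing the optimality conditions at two inputs is familiar from nonergodic rate estimates such as [9] and [14, Theorem 3.2]. Our contribution is the telescoping derivation for ADM-G, which we have not found in the literature.

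The paper proceeds as follows. Section 2 records the optimality conditions, and section 3 states ADM-G and changes coordinates. Section 4 proves convergence. Section 5 treats the step size $\alpha=1$, and section 6 concludes.

## 2. Characterization of the saddle points of (1.1)

Let $f_i$ equal $\theta_i$ on $\mathcal X_i$ and $+\infty$ elsewhere. We use only that $f_i$ is closed, proper, and convex. A point $w=(x_1,\dots,x_m,\lambda)$ is a saddle point of the Lagrange function $\sum_i f_i(x_i)-\lambda^T(\sum_iA_ix_i-b)$ if and only if

$$
\sum_{i=1}^mA_ix_i=b\qquad\text{and}\qquad A_i^T\lambda\in\partial f_i(x_i),\quad i=1,\dots,m. \tag{2.1}
$$

Let $\mathcal W^*$ be the set of these points. Since $\theta_i$ is finite, $\partial f_i$ is the sum of $\partial\theta_i$ and the normal cone of $\mathcal X_i$ [18, Theorem 23.8]. Hence $\mathcal W^*$ is exactly the solution set of the variational inequality (2.2) in [8].

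We need two elementary facts about $f_i$.

- Its subdifferential is monotone: $(x-x')^T(g-g')\ge0$ whenever $g\in\partial f_i(x)$ and $g'\in\partial f_i(x')$.
- For each $a\in\Re^l$, the strongly convex function $f_i(x)+\frac12\|A_ix-a\|^2$ has a unique minimizer, which is characterized by $A_i^T(a-A_ix)\in\partial f_i(x)$.

*Remark 1.* In [8], the condition $\mathcal W^*\neq\emptyset$ is inferred from the solvability of (1.1). In general this inference requires a constraint qualification, so we assume the condition directly. It is what the proof in [8] uses, and it is necessary for convergence to a point of $\mathcal W^*$.

## 3. ADM with Gaussian back substitution

Write $v=(x_2,\dots,x_m,\lambda)$ and $w=(x_1,v)$. The method of [8] is the following.

**Algorithm (ADM-G).** Fix $\beta>0$, $\alpha\in(0,1)$, and an arbitrary $v^0$. Given $v^k$, perform two steps.

**Step 1. Prediction.** For $i=1,\dots,m$ in turn, compute

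$$
\tilde x_i^k=\arg\min_{x}\Big\{f_i(x)+\frac\beta2\Big\|\sum_{j<i}A_j\tilde x_j^k+A_ix+\sum_{j>i}A_jx_j^k-b-\frac1\beta\lambda^k\Big\|^2\Big\}, \tag{3.1}
$$

and put $\tilde\lambda^k=\lambda^k-\beta\big(\sum_{j=1}^mA_j\tilde x_j^k-b\big)$.

**Step 2. Back substitution.** Put $\lambda^{k+1}=\lambda^k+\alpha(\tilde\lambda^k-\lambda^k)$. For $i=m,\dots,2$ in turn, obtain $x_i^{k+1}$ from

$$
(A_i^TA_i)^{-1}A_i^T\sum_{j\ge i}A_j(x_j^{k+1}-x_j^k)=\alpha(\tilde x_i^k-x_i^k). \tag{3.2}
$$

Finally, put $x_1^{k+1}=\tilde x_1^k$.

Step 2 is the triangular system (3.5b) of [8], written row by row.

*Remark 2.* A variant in [8, (3.7)–(3.8)] replaces $\alpha$ by

$$
\alpha_k=\gamma\,\frac{d_k^2+q_k^2}{2d_k^2},\qquad\gamma\in(0,2), \tag{3.3}
$$

where

$$
d_k^2=\sum_{i=2}^m\|A_i(x_i^k-\tilde x_i^k)\|^2+\frac{\|\lambda^k-\tilde\lambda^k\|^2}{\beta^2},
\qquad
q_k=\Big\|\sum_{i=2}^mA_i(x_i^k-\tilde x_i^k)+\frac{\lambda^k-\tilde\lambda^k}{\beta}\Big\|.
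$$

If $d_k=0$, then $q_k=0$ and $v^{k+1}=v^k$ for any step size. In that case we set $\alpha_k=\gamma/2$.

Dividing the functions $f_i$ and all multipliers by $\beta$ turns the penalty parameter into $1$ and leaves the primal iterates and (3.3) unchanged. *We therefore take $\beta=1$ from now on.*

We now change coordinates. Let $\tilde w=(\tilde x_1,\tilde v)$ be the output of Step 1 for an arbitrary input $v$, and define

$$
s_i=\sum_{j\ge i}A_jx_j,\qquad t_i=A_i\tilde x_i+s_{i+1},\qquad r_i=\lambda+b-\sum_{j<i}A_j\tilde x_j .
$$

The ranges of the index are $2\le i\le m+1$ for $s_i$, $1\le i\le m$ for $t_i$, and $1\le i\le m+1$ for $r_i$. Thus $s_{m+1}=0$, $r_1=\lambda+b$, and $r_{m+1}=\tilde\lambda$. The $i$th subproblem minimizes $f_i(x)+\frac12\|A_ix+s_{i+1}-r_i\|^2$, so

$$
A_i^T(r_{i+1}-s_{i+1})\in\partial f_i(\tilde x_i),\qquad i=1,\dots,m. \tag{3.4}
$$

Let $P_i=A_i(A_i^TA_i)^{-1}A_i^T$ be the orthogonal projection onto $\operatorname{ran}A_i$, and set

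$$
z=(P_2s_2,\dots,P_ms_m,\lambda),\qquad
Tz=(P_2t_2,\dots,P_mt_m,\tilde\lambda),\qquad
e(z)=t_1-b .
$$

The equations $P_is_i=A_ix_i+P_is_{i+1}$ can be solved uniquely for $x_m,\dots,x_2$ in turn. Hence $v\mapsto z$ is a linear bijection onto $\mathcal Z=\operatorname{ran}A_2\times\dots\times\operatorname{ran}A_m\times\Re^l$, and $T$ and $e$ are well defined on $\mathcal Z$. Since $t_i-s_i=A_i(\tilde x_i-x_i)$ for $i\geq 2$,

$$
Tz-z=\big(A_2(\tilde x_2-x_2),\dots,A_m(\tilde x_m-x_m),\tilde\lambda-\lambda\big). \tag{3.5}
$$

Multiplying (3.2) by $A_i$ now shows that ADM-G is the iteration

$$
z^{k+1}=z^k+\alpha(Tz^k-z^k). \tag{3.6}
$$

## 4. Convergence of the ADM with Gaussian back substitution

The proof has three parts:

1. $T$ is nonexpansive.
2. The fixed points of $T$ correspond to the saddle points.
3. The iteration (3.6) converges to a fixed point.

### 4.1. The nonexpansive property

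**Lemma 4.1.** *For all $z,z'\in\mathcal Z$,*

$$
\|Tz-Tz'\|^2+\|e(z)-e(z')\|^2\le\|z-z'\|^2. \tag{4.1}
$$

*Proof.* Let $\Delta$ denote the value of a quantity at $z$ minus its value at $z'$. Fix $i$ and put $u=A_i\Delta\tilde x_i$. Then $\Delta r_i=\Delta r_{i+1}+u$ and $\Delta t_i=\Delta s_{i+1}+u$. By (3.4) and monotonicity, $u^T(\Delta r_{i+1}-\Delta s_{i+1})\ge0$. Expanding the squares, this says

$$
\|\Delta t_i\|^2-\|\Delta s_{i+1}\|^2\le\|\Delta r_i\|^2-\|\Delta r_{i+1}\|^2 .
$$

Summing over $i=1,\dots,m$ and using $s_{m+1}=0$ gives

$$
\|\Delta t_1\|^2+\sum_{i=2}^m\big(\|\Delta t_i\|^2-\|\Delta s_i\|^2\big)\le\|\Delta\lambda\|^2-\|\Delta\tilde\lambda\|^2 .
$$

For $i\ge2$, the vectors $\Delta t_i$ and $\Delta s_i$ differ by an element of $\operatorname{ran}A_i$. By the Pythagorean theorem, the $i$th summand therefore equals $\|P_i\Delta t_i\|^2-\|P_i\Delta s_i\|^2$. Rearranging gives (4.1). ∎

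### 4.2. The fixed points

**Lemma 4.2.** *A point $w=(x_1,v)$ belongs to $\mathcal W^*$ if and only if $\tilde w=w$. Consequently, $Tz=z$ if and only if $(\tilde x_1,v)\in\mathcal W^*$, and in that case $e(z)=0$.*

*Proof.* Suppose $\tilde w=w$. Then $\tilde\lambda=\lambda$ gives $\sum_jA_jx_j=b$. Hence $r_{i+1}-s_{i+1}=\lambda$ for every $i$, and (3.4) yields (2.1).

Conversely, suppose $w$ satisfies (2.1) and $\tilde x_j=x_j$ for all $j<i$. Then $r_i-s_{i+1}-A_ix_i=\lambda$, so $x_i$ satisfies the optimality condition of the $i$th subproblem, and $\tilde x_i=x_i$. By induction this holds for every $i$, and feasibility gives $\tilde\lambda=\lambda$.

Finally, (3.5) shows that $Tz=z$ is equivalent to $\tilde v=v$, and $e(z)$ is the constraint residual of $(\tilde x_1,v)$. ∎

### 4.3. Convergence

**Theorem 4.3.** *Assume that every $A_i$ has full column rank and that $\mathcal W^*\ne\emptyset$. For every $\beta>0$, $\alpha\in(0,1)$, and starting point, the sequence $\{w^k\}$ generated by ADM-G converges to a point of $\mathcal W^*$.*

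*Proof.* By Lemma 4.2, $T$ has a fixed point, and every fixed point $z^*$ has $e(z^*)=0$. From (3.6) and (4.1),

$$
\begin{aligned}
\|z^{k+1}-z^*\|^2
&=(1-\alpha)\|z^k-z^*\|^2+\alpha\|Tz^k-z^*\|^2-\alpha(1-\alpha)\|Tz^k-z^k\|^2\\
&\le\|z^k-z^*\|^2-\alpha(1-\alpha)\|Tz^k-z^k\|^2-\alpha\|e(z^k)\|^2 .
\end{aligned} \tag{4.2}
$$

Thus $\{z^k\}$ is bounded and $Tz^k-z^k\to0$. Let $z^\infty$ be a cluster point. Since $T$ is continuous by (4.1), $z^\infty$ is a fixed point. Taking $z^*=z^\infty$ in (4.2) shows that $\|z^k-z^\infty\|$ is nonincreasing, so $z^k\to z^\infty$. Hence $v^k$ converges to the corresponding $v^\infty$.

By (4.1), $A_1\tilde x_1=e(z)+b-s_2$ depends continuously on $z$, and therefore so does $\tilde x_1$. Hence $x_1^{k+1}=\tilde x_1^k$ converges to the value $x_1^\infty$ of $\tilde x_1$ at $z^\infty$. By Lemma 4.2, $(x_1^\infty,v^\infty)\in\mathcal W^*$. ∎

**Corollary 4.4.** *Under the same assumptions, the conclusion of Theorem 4.3 holds for the dynamic step size (3.3) with any $\gamma\in(0,2)$.*

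*Proof.* By (3.5), $d_k=\|Tz^k-z^k\|$. Substituting the definition of $\tilde\lambda^k$ into $q_k$ gives $q_k=\|e(z^k)\|$. The derivation of (4.2) is valid for any nonnegative step size. Since $\alpha_k\ge\gamma/2$, it gives

$$
\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2\ \ge\ \alpha_k\big(d_k^2+q_k^2-\alpha_kd_k^2\big)\ \ge\ \frac{\gamma(2-\gamma)}4\,(d_k^2+q_k^2).
$$

The rest of the proof of Theorem 4.3 applies unchanged. ∎

*Remark 3.* In the notation of [8], with $\beta=1$, we have $\|z\|=\|v\|_G$, $d_k=\|v^k-\tilde v^k\|_H$, and $q_k=\|v^k-\tilde v^k\|_Q$. Thus (4.2) and the last display are the contraction estimates (4.21) and (4.23) of [8], with the same constants.

## 5. The unit step size

The experiments in [8] use $\alpha=1$, for which (3.6) is the unaveraged iteration $z^{k+1}=Tz^k$. Theorem 4.3 does not extend to this value. Consider

$$
\min\{\,|x_2|\ \mid\ x_1+x_2+x_3=0,\ \ x_1,x_2,x_3\in\Re\,\},
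$$

which has the origin as a saddle point. Take $\beta=1$ and $v=(x_2,x_3,\lambda)=(2\tau,-\tau,0)$ with $|\tau|\le\frac12$. Step 1 gives

$$
\tilde x_1=-\tau,\qquad
\tilde x_2=\arg\min_x\Big\{|x|+\tfrac12(x-2\tau)^2\Big\}=0,\qquad
\tilde x_3=\tau,\qquad\tilde\lambda=0,
$$

and Step 2 returns $(1-2\alpha)v$. Starting from $v^0=(1,-\frac12,0)$, we therefore have

$$
v^k=(1-2\alpha)^kv^0\qquad\text{for every }\alpha\in(0,1].
$$

For $\alpha=1$, the sequence $\{v^k\}$ alternates between $v^0$ and $-v^0$, neither of which is part of a saddle point. The predictors in this example are saddle points, but they also alternate.

## 6. Conclusions

With full column rank coefficient matrices and a constant step size in $(0,1)$, ADM-G is a Krasnosel'skiĭ–Mann iteration. The nonexpansiveness of its underlying map follows from one telescoping sum. When a saddle point exists, this gives the convergence theorem of [8] and its dynamic step size variant by an elementary argument. The example of section 5 shows that the endpoint $\alpha=1$ cannot be included.

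## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[2] R. Campoy, S. B. Lindstrom, and C. López-Pastor, *A unified family of multiblock ADMM schemes by means of graph splitting*, arXiv:2610.36278, 2026.

[3] C. H. Chen, B. S. He, Y. Y. Ye, and X. M. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Program., 155 (2016), pp. 57–79.

[4] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992), pp. 293–318.

[5] D. Gabay, *Applications of the method of multipliers to variational inequalities*, in Augmented Lagrangian Methods, M. Fortin and R. Glowinski, eds., North-Holland, Amsterdam, 1983, pp. 299–331.

[6] D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite-element approximations*, Comput. Math. Appl., 2 (1976), pp. 17–40.

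[7] R. Glowinski and A. Marrocco, *Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires*, RAIRO Anal. Numér., 9 (1975), pp. 41–76.

[8] B. S. He, M. Tao, and X. M. Yuan, *Alternating direction method with Gaussian back substitution for separable convex programming*, SIAM J. Optim., 22 (2012), pp. 313–340.

[9] B. S. He, M. Tao, and X. M. Yuan, *Convergence rate analysis for the alternating direction method of multipliers with a substitution procedure for separable convex programming*, Math. Oper. Res., 42 (2017), pp. 662–691.

[10] B. S. He, S. J. Xu, and X. M. Yuan, *Extensions of ADMM for separable convex optimization problems with linear equality or inequality constraints*, arXiv:2107.01897, 2021.

[11] B. S. He and X. M. Yuan, *A class of ADMM-based algorithms for three-block separable convex programming*, Comput. Optim. Appl., 70 (2018), pp. 791–826.

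[12] B. S. He and X. M. Yuan, *On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization*, arXiv:2204.11522, 2022.

[13] M. A. Krasnosel'skiĭ, *Two remarks on the method of successive approximations*, Uspekhi Mat. Nauk, 10 (1955), pp. 123–127.

[14] P. Latafat and P. Patrinos, *Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators*, arXiv:1602.08729, 2016.

[15] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[16] Y. Malitsky and M. K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, Math. Program., 201 (2023), pp. 231–262.

[17] W. R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc., 4 (1953), pp. 506–510.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.
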